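# THE POTENTIAL REDUCTION NEWTON METHOD WITHOUT A RESIDUAL BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** To obtain bounded iterates, Monteiro and Pang [*SIAM J. Optim.*, 9 (1999), pp. 729–754] add to their potential function a barrier that confines the infeasibility residual. We ask whether this barrier is needed. It is not needed for a mixed semidefinite complementarity problem given by a monotone polynomial map whose Jacobian is injective in the free variables. From any admissible starting point, the method without the barrier either drives the residual and the complementarity gap to zero or diverges along certificates of infeasibility, and its iterates are bounded under strict feasibility. The reason is a concavity property of monotone polynomial maps. For smooth monotone maps the conclusion is false. We give strictly feasible convex problems on which the iterates diverge, including an explicit one with an open set of failing starting points. For equations in the plane solved without centering, every potential function fails on some smooth convex gradient map that has a zero. Finally, one extra line search test restores convergence for all continuously differentiable, strictly feasible monotone problems with the injectivity property.

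**Key words.** potential reduction, damped Newton method, infeasible interior point method, monotone polynomial map, semidefinite complementarity problem, infeasibility certificate

**AMS subject classifications.** 65K05, 90C22, 90C33, 90C51

## 1. Introduction.

In [14], Monteiro and Pang developed the work [19] into a potential reduction Newton method for general constrained equations; see also [7, Chapter 11]. For a semidefinite complementarity problem, the obvious potential function puts a logarithmic barrier on the complementarity product and leaves the infeasibility residual free. We call the resulting algorithm, stated in [14, section 3.1], the *plain method*. Its accumulation points are solutions, but Monteiro and Pang caution that its iterates might be unbounded. In their two main applications they therefore add a second barrier, which confines the residual and which, for convex programs, depends on the starting point. They give no example in which the plain method fails, and we know of none elsewhere. This paper asks whether the second barrier is needed.

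We study the following problem. Let $K\equiv\mathcal S^n_+\times\Re^m$, with $n\ge1$ and $m\ge0$, and let $f:K\to\mathcal S^n\times\Re^m$ be monotone. Find $w=(X,z)\in K$ and $Y\in\mathcal S^n_+$ such that

$$F(w,Y)\equiv (Y,0)-f(w)=0,\qquad X\bullet Y=0. \tag{1}$$

This form is less general than the implicit form of [14, section 3.1], but it covers both applications in that paper. We assume throughout that $f$ is continuously differentiable in the interior of $K$ and that its Jacobian is injective in the free variable $z$.

Section 2 states the method and examines how its iterates can tend to infinity. In section 3 we show that the second barrier is unnecessary when $f$ is a polynomial map. The plain method then has the convergence properties that [14, Theorem 5] obtains with the barrier. It also accommodates free variables, and it produces certificates of infeasibility when the residual cannot be made arbitrarily small (Theorem 1). For convex semidefinite programs, the plain method satisfies all the conclusions of [14, Theorem 6] under the assumptions made there. If the data are polynomial, the feasible set may be unbounded, provided that the optimal set is nonempty and bounded (Theorem 2).

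Section 4 shows that smoothness cannot replace polynomiality. For a constant centering parameter, and for $c$ in an interval determined by the parameters of the method, the iterates diverge from an open set of starting points on the problem

$$\text{minimize}\quad cx+\sqrt{1+z^2}\qquad\text{subject to}\quad x\ge0 \tag{2}$$

(Theorem 3). For every choice of parameters, they also diverge from some starting point on some strictly feasible $C^\infty$ problem on $\mathcal S^2_+$ without free variables (Theorem 4). For equations in $\Re^2$ solved without centering, no other potential function chosen in advance removes the difficulty (Theorem 5). Section 5 gives a remedy for strictly feasible problems that needs no information about the range of $F$.

When $F$ is affine, a Newton step of length $t$ multiplies the residual by $1-t$. Both convergence and infeasibility detection for infeasible interior point methods rest on this identity [11, 17]. For nonlinear maps the identity is lost. The analyses known to us restore control of the residual by the design of the iteration [1, 9], pass to a homogeneous model [1, 20], use a barrier [14, 19], or assume bounded iterates [6]. We show that for monotone polynomial maps a one-sided form of the identity survives in every direction in which the iterates can escape. The underlying concavity property extends the known affine behavior of convex polynomials along recession directions [3, 16]. It is not a condition on the leading term of $f$, as are many hypotheses in the theory of polynomial complementarity problems [8].

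Among earlier failure examples, that of Wächter and Biegler [18] is nonconvex, and in those of [5, 10] the iterates approach a point where the Newton matrix degenerates. Our examples are convex, and their Newton matrices are nonsingular at every admissible point.

Our notation follows [14]. The symbols $\mathcal S^n$ and $\mathcal S^n_+$ denote the symmetric and the positive semidefinite matrices of order $n$, and $\succeq$ and $\succ$ denote the associated orders. We write $X\bullet Y\equiv\operatorname{tr}(XY)$ and $X\circ Y\equiv(XY+YX)/2$. Product spaces carry the natural inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. The derivative of a map $G$ at $x$ along $d$ is $G'(x;d)=G'(x)d$.

## 2. The method and its escape directions.

This section has three parts. The first lists the assumptions, the second states the algorithm, and the third describes the directions along which a sequence with bounded residuals can diverge.

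**2.1. Basic assumptions.** The following two conditions on problem (1) are always in force.

(M1) The map $f$ is continuous on $K$, continuously differentiable on $\operatorname{int}K$, and monotone; that is, $\langle f(w)-f(w'),w-w'\rangle\ge0$ for all $w,w'\in K$.

(M2) If $w\in\operatorname{int}K$ and $f'(w;(0,dz))=0$, then $dz=0$.

Condition (M2) is vacuous when $m=0$, and the Newton system is singular wherever it fails. By (M1), the symmetric part of $f'(w)$ is positive semidefinite for $w\in\operatorname{int}K$. Hence

$$\langle v,f'(w)v\rangle=0\quad\Longrightarrow\quad f'(w)v=-f'(w)^Tv. \tag{3}$$

A third condition is assumed only where stated.

(M3) If $v\in K$ and the function $\langle v,f(\cdot)\rangle$ is bounded above on $K$, then this function is concave on $K$.

Let $\Omega\equiv K\times\mathcal S^n_+$, with elements $\omega=(w,Y)$. For $v\in K$, define

$$\beta(v)\equiv\inf_{\omega\in\Omega}\langle v,F(\omega)\rangle=-\sup_{w\in K}\langle v,f(w)\rangle\in[-\infty,\infty).$$

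Problem (1) is *strictly feasible* if $F$ has a zero in $\operatorname{int}\Omega$, and *asymptotically feasible* if $\inf_\Omega\|F\|=0$. A vector $v\in K$ with $\beta(v)>0$ is called a *certificate*. It proves that $\|F\|\ge\beta(v)/\|v\|$ on $\Omega$, and so excludes asymptotic feasibility.

**2.2. The algorithm.** Fix $\zeta>n/2$ and define

$$H(\omega)\equiv(X\circ Y,\,F(\omega)),\qquad \Omega_{\mathcal I}\equiv\{\omega\in\operatorname{int}\Omega: X\circ Y\succ0\},$$

$$p(M,N)\equiv\zeta\log(\|M\|^2+\|N\|^2)-\log\det M,\qquad \psi(\omega)\equiv p(H(\omega)).$$

We write $H^k=(M^k,N^k)\equiv H(\omega^k)$. The plain method, with its termination test omitted, is as follows.

*Step* 0. (Initialization) Choose $\omega^0\in\Omega_{\mathcal I}$, scalars $\alpha,\rho\in(0,1)$, and a sequence $\{\sigma_k\}\subset[0,\hat\sigma]$ with $\hat\sigma<1$. Set $k=0$.

*Step* 1. (Direction) With $\mu_k\equiv X^k\bullet Y^k/n$, solve

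$$H'(\omega^k;d^k)=(\sigma_k\mu_kI-M^k,\,-N^k). \tag{4}$$

*Step* 2. (Line search) Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ such that $\omega^k+td^k\in\Omega_{\mathcal I}$ and

$$\psi(\omega^k+td^k)-\psi(\omega^k)\le\alpha t\,\psi'(\omega^k;d^k).$$

Set $\omega^{k+1}\equiv\omega^k+t_kd^k$, increase $k$ by one, and return to Step 1.

We use two facts from [14]. Conditions (M1) and (M2) imply conditions (B1) and (B2) of that paper, so $H'$ is nonsingular on $\Omega_{\mathcal I}$ by [14, Lemma 3]. Moreover, the proofs of [14, Lemmas 2 and 4] give

$$\psi'(\omega^k;d^k)=\langle\nabla p(H^k),(\sigma_k\mu_kI-M^k,-N^k)\rangle\le-\gamma,\qquad\gamma\equiv(1-\hat\sigma)(2\zeta-n). \tag{5}$$

Thus the method is well defined. Since $\det M\le\|M\|^n$, we also have

$$\psi(\omega)\ge(2\zeta-n)\log\|H(\omega)\|. \tag{6}$$

The next lemma is essentially contained in [14, Theorem 3]. We prove it in the form needed below.

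LEMMA 1. *Every sequence generated by the plain method has the following properties:*

(a) *$\{H^k\}$ is bounded;*

(b) *if $\sum_kt_k=\infty$, then $H^k\to0$;*

(c) *if $\sum_kt_k<\infty$, then $\|w^k\|\to\infty$ along every subsequence on which $\|H^k\|$ is bounded away from zero.*

*Proof.* By (5), $\psi(\omega^{k+1})\le\psi(\omega^k)-\alpha\gamma t_k$. Together with (6), this gives (a) and (b).

Suppose that (c) fails. Since $(Y^k,0)=N^k+f(w^k)$, some subsequence of $\{\omega^k\}$ converges to a point $\bar\omega\in\Omega$ with $H(\bar\omega)\ne0$. The bound $\psi(\omega^k)\le\psi(\omega^0)$ keeps $\det M^k$ away from zero on this subsequence, so $\bar X\circ\bar Y\succ0$. A null vector $u$ of $\bar X$ or $\bar Y$ would satisfy $u^T(\bar X\circ\bar Y)u=0$; hence $\bar\omega\in\Omega_{\mathcal I}$.

Near $\bar\omega$ the directions $d^k$ are bounded and $\psi$ is continuously differentiable. By (5), there is $\bar t\in(0,1]$ such that every $t\in(0,\bar t\,]$ passes the tests of Step 2 for all large $k$ in the subsequence. Then $t_k\ge\rho\bar t$ infinitely often, a contradiction. □

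**2.3. Escape directions.** An *escape direction* of a sequence $\{\omega^k\}\subset\Omega$ is a limit of $w^k/\|w^k\|$ along a subsequence on which $\|w^k\|\to\infty$. It is a unit vector in $K$. Part (b) below uses the standard recession argument for monotone maps; compare [13].

LEMMA 2. (a) *If $0\ne v\in K$, then $\langle v,F(\omega)\rangle>\beta(v)$ for all $\omega\in\operatorname{int}\Omega$. In particular, $\beta(v)<0$ if problem (1) is strictly feasible.*

(b) *Let $\{\omega^k\}\subset\Omega$ be such that $N^k\equiv F(\omega^k)$ and $X^k\bullet Y^k$ are bounded. Then every escape direction $v$ satisfies*

$$\beta(v)=\liminf_{k\to\infty}\,\langle v,N^k\rangle>-\infty.$$

*Proof.* Suppose that $\langle v,F\rangle$ attains its infimum at an interior point $(w,Y)$. Its derivatives in $Y$ and in $w$ vanish there, so $v$ has the form $(0,dz)$ and $f'(w)^Tv=0$. By (3), $f'(w)v=0$, and (M2) gives $v=0$. This proves (a).

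For (b), pass to a subsequence on which $\|w^k\|\to\infty$, $w^k/\|w^k\|\to v$, and $N^k\to\bar N$. Let $w=(X,z)\in K$. Substituting $f(w^k)=(Y^k,0)-N^k$ into the monotonicity inequality, we obtain

$$\langle w^k-w,\;N^k+f(w)\rangle\le (X^k-X)\bullet Y^k\le X^k\bullet Y^k.$$

Dividing by $\|w^k\|$ and taking limits gives $\langle v,\bar N\rangle\le-\langle v,f(w)\rangle$. Hence $\langle v,\bar N\rangle\le\beta(v)$. Since $\langle v,N^k\rangle\ge\beta(v)$ for every $k$, (b) follows. □

## 3. Convergence without a residual barrier.

We first show that monotone polynomial maps satisfy (M3). We then prove the convergence theorem under (M3) and specialize it to convex semidefinite programs.

**3.1. Monotone polynomial maps.** For a polynomial map $f$, define the subspace

$$\mathcal L\equiv\{v:\ (f'(w)+f'(w)^T)v=0\ \text{ for all }w\in\mathcal S^n\times\Re^m\}.$$

In the next result, monotonicity is required only on $K$.

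PROPOSITION 1. *Let $f$ be a polynomial map that is monotone on $K$. Let $v\in K$ and $\phi\equiv\langle v,f(\cdot)\rangle$.*

(a) *If $\phi$ is bounded above on $K$, then $v\in\mathcal L$.*

(b) *If $v\in\mathcal L$, then $\phi$ is concave on $K$.*

*Consequently, $f$ satisfies* (M3).

*Proof.* Let $\phi$ be bounded above, and let $w\in\operatorname{int}K$. The polynomial $t\mapsto\phi(w+tv)$ is nondecreasing and bounded above on $[0,\infty)$, so it is constant. Thus $\langle v,f'(w)v\rangle=0$. By (3), the polynomial map $(f'+f'^T)v$ vanishes on $\operatorname{int}K$, and hence everywhere. This proves (a).

Now let $v\in\mathcal L$. Then $\langle\nabla\phi,v\rangle=\langle v,f'v\rangle\equiv0$, so $\phi$ and $\nabla\phi$ are invariant under translation along $v$. Moreover, $f'v=-f'^Tv=-\nabla\phi$. Integration along $v$ gives

$$f(w+tv)=f(w)-t\nabla\phi(w).$$

For $w,w'\in K$ and $t\ge0$, monotonicity at the points $w+tv$ and $w'+tv$ therefore reads

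$$\langle f(w)-f(w'),w-w'\rangle\ \ge\ t\,\langle\nabla\phi(w)-\nabla\phi(w'),w-w'\rangle.$$

Letting $t\to\infty$ shows that $-\nabla\phi$ is monotone on $K$. Hence $\phi$ is concave on $K$. □

Thus, along such a direction $v$, the variable $t$ enters $f$ exactly as a Lagrange multiplier for the convex constraint $\phi\ge0$, even if $f$ does not come from an optimization problem.

**3.2. A convergence result.** The following lemma does not involve the potential function or the first block of (4). It therefore applies equally to other search directions and step size rules.

LEMMA 3. *Assume* (M1)–(M3). *Let $\omega^{k+1}=\omega^k+t_kd^k$ be a sequence in $\operatorname{int}\Omega$ such that*

$$F'(\omega^k;d^k)=-F(\omega^k),\qquad t_k>0,\qquad\sum_kt_k<\infty.$$

*If $N^k\equiv F(\omega^k)$ and $X^k\bullet Y^k$ are bounded, then every escape direction is a certificate.*

*Proof.* Let $v$ be an escape direction. By Lemma 2(b), $\beta(v)$ is finite. By (M3), $\langle v,F\rangle$ is convex on $\Omega$, and its tangent inequality gives

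$$\langle v,N^{k+1}\rangle\ge\langle v,N^k\rangle+t_k\langle v,F'(\omega^k;d^k)\rangle=(1-t_k)\langle v,N^k\rangle. \tag{7}$$

Choose $k_0$ such that $t_k<1$ for $k\ge k_0$. Then $\tau\equiv\prod_{k\ge k_0}(1-t_k)$ lies in $(0,1)$. Using Lemma 2(b), (7), and Lemma 2(a) in turn, we obtain

$$\beta(v)=\liminf_{k\to\infty}\,\langle v,N^k\rangle\ \ge\ \tau\langle v,N^{k_0}\rangle\ >\ \tau\beta(v).$$

Hence $\beta(v)>0$. □

Inequalities such as (7) are classical for Newton's method applied to order-convex maps [15, section 13.3]. Here $F$ need not be order-convex, because (7) is required only for escape directions.

THEOREM 1. *Assume* (M1) *and* (M2). *Suppose that $f$ is a polynomial map or, more generally, that* (M3) *holds. For every starting point in $\Omega_{\mathcal I}$ and every choice of parameters, the plain method has the following properties:*

(a) *if problem (1) is asymptotically feasible, then $H^k\to0$;*

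(b) *otherwise, $\|w^k\|\to\infty$ and every accumulation point of $\{w^k/\|w^k\|\}$ is a certificate;*

(c) *if $\beta(v)<0$ for all nonzero $v\in K$, and in particular if problem (1) is strictly feasible, then $H^k\to0$, the sequence $\{\omega^k\}$ is bounded, and its accumulation points solve (1).*

*Proof.* By Proposition 1, (M3) holds in either case. Suppose that $H^k\not\to0$. By Lemma 1, the step sizes are summable and an escape direction exists. By Lemma 3, it is a certificate, so the problem is not asymptotically feasible. This proves (a).

If the problem is not asymptotically feasible, then the whole sequence $\{\|H^k\|\}$ is bounded away from zero. Statement (b) now follows from the same two lemmas.

Under the hypothesis of (c) there is no certificate, so $H^k\to0$ by (a) and (b). An escape direction would then have $\beta(v)=0$ by Lemma 2(b), which is excluded. Thus $\{w^k\}$ is bounded, and so is $(Y^k,0)=N^k+f(w^k)$. Every accumulation point is a zero of $H$ in $\Omega$ and therefore solves (1). Finally, strict feasibility implies the hypothesis of (c) by Lemma 2(a). □

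Boundedness cannot be added to (a), since a feasible monotone polynomial problem may have no solution [12].

For polynomial $f$, every certificate lies in $K\cap\mathcal L$. Hence $H^k\to0$ as soon as some $w\in K$ satisfies $\langle v,f(w)\rangle\ge0$ for all $v\in K\cap\mathcal L$. By Proposition 1 this is a convex system, although the feasible set of (1) need not be convex.

**3.3. Convex semidefinite programs.** Consider the program

$$\text{minimize}\quad\theta(x)\qquad\text{subject to}\quad G(x)\preceq0,\quad h(x)=0, \tag{8}$$

with Lagrangian $L(x,U,\eta)\equiv\theta(x)+U\bullet G(x)-\eta^Th(x)$. We collect conditions (D1)–(D4) of [14] in one assumption.

(D) The functions $\theta$ and $G$ are twice continuously differentiable, $\theta$ is convex, and $G$ is convex with respect to $\preceq$. The map $h$ is affine and surjective. For all $x$, $\eta$, and $U\succ0$, the Hessian $L''_{xx}(x,U,\eta)$ is positive definite on $\ker G'(x)\cap\ker h'(x)$.

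The optimality conditions of (8) have the form (1) with $w=(U,\eta,x)$, $Y=V$, and

$$f(w)\equiv(-G(x),\ h(x),\ \nabla_xL(x,U,\eta)).$$

Condition (M1) holds because $L$ is convex in $x$ and affine in $(U,\eta)$ on $K$. To check (M2), suppose that $f'(w;(0,d\eta,dx))=0$. Then $G'dx=0$, $h'dx=0$, and $L''_{xx}dx=h'^Td\eta$. Thus $dx^TL''_{xx}dx=0$, and (D) gives first $dx=0$ and then $d\eta=0$.

THEOREM 2. *Assume* (D), *and suppose that the optimal set of (8) is nonempty and bounded. Suppose also that either* (i) *the feasible set is bounded, or* (ii) *$\theta$ and $G$ are polynomial. For every starting point in $\Omega_{\mathcal I}$, the plain method has the following properties:*

(a) *$H^k\to0$;*

(b) *if some $\bar x$ satisfies $G(\bar x)\prec0$ and $h(\bar x)=0$, then $\{\omega^k\}$ is bounded;*

(c) *$\{(x^k,V^k)\}$ is bounded, and every accumulation point of $\{x^k\}$ is optimal.*

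*Proof.* Fix an optimal solution $x^*$. Let $v=(\bar U,\bar\eta,u)\in K$ satisfy $\beta(v)>-\infty$. We have

$$\langle v,f(w)\rangle=-\bar U\bullet G(x)+\bar\eta^Th(x)+\nabla\theta(x)^Tu+U\bullet G'(x;u)-\eta^Th'(x;u). \tag{9}$$

Since this is bounded above in $U\succeq0$ and $\eta$, we have $G'(x;u)\preceq0$ and $h'(x;u)=0$ for all $x$. Hence $x^*+tu$ is feasible for all $t\ge0$. In case (i) it follows that $u=0$, and then (9) is concave. In case (ii), Proposition 1 applies. Thus (M3) holds.

Evaluating (9) at $w=(0,0,x^*+tu)$ gives

$$-\beta(v)\ge\nabla\theta(x^*+tu)^Tu\ge\nabla\theta(x^*)^Tu\ge0\qquad\text{for all }t\ge0.$$

So there is no certificate, and (a) follows from Theorem 1.

If $\beta(v)=0$, the last display shows that the whole ray is optimal, whence $u=0$. Under the hypothesis of (b), evaluating (9) at $\bar x$ then gives $\bar U=0$, and the surjectivity of $h$ gives $\bar\eta=0$. Thus (b) follows from Theorem 1(c).

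To prove (c), let $B^k\equiv V^k+G(x^k)$ and $\tau_k\equiv\prod_{j<k}(1-t_j)$. By (4) and the convexity of $G$, we have $B^{k+1}\succeq(1-t_k)B^k$. Hence

$$B^k\succeq\tau_kB^0\succeq\tau_kG(x^0),\qquad h(x^k)=\tau_kh(x^0).$$

If $\lim_k\tau_k>0$, then (a) yields $G(x^0)\prec B^0\preceq0$ and $h(x^0)=0$. By (b), the sequence is bounded. Its accumulation points satisfy the optimality conditions, so (c) holds.

Suppose instead that $\tau_k\to0$. As in the proof of [14, Theorem 6], we compare $x^k$ with $\tilde x^k\equiv\tau_kx^0+(1-\tau_k)x^*$. This point satisfies $h(\tilde x^k)=h(x^k)$ and $G(\tilde x^k)\preceq B^k=G(x^k)+V^k$. The convexity of $L(\cdot,U^k,\eta^k)$ gives

$$\theta(x^k)\le\theta(\tilde x^k)+U^k\bullet V^k+\|\nabla_xL(x^k,U^k,\eta^k)\|\,\|x^k-\tilde x^k\|.$$

By (a), there are positive numbers $\varepsilon_k\to0$ such that

$$\theta(x^k)\le\theta(x^*)+\varepsilon_k(1+\|x^k-x^*\|),\qquad G(x^k)\preceq\varepsilon_kI,\qquad\|h(x^k)\|\le\varepsilon_k. \tag{10}$$

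By convexity, (10) remains true when $x^k$ is replaced by any point of the segment $[x^*,x^k]$. If $\{x^k\}$ were unbounded, then for each $R>0$ the points of these segments at distance $R$ from $x^*$ would accumulate at an optimal solution. This contradicts the boundedness of the optimal set. Thus $\{x^k\}$ and $V^k=B^k-G(x^k)$ are bounded, and (10) shows that the accumulation points of $\{x^k\}$ are optimal. □

Case (i) has the assumptions and conclusions of [14, Theorem 6]. The potential function constructed there from the starting point can therefore be replaced by $p$.

## 4. Failure for smooth convex problems.

This section contains three negative results. In each, the map is the gradient of a smooth convex function that attains its minimum, the step sizes are summable, and the iterates tend to infinity.

**4.1. An explicit example.** Problem (2) corresponds to $n=m=1$ and

$$f(x,z)=\bigl(c,\ z/\sqrt{1+z^2}\bigr),\qquad c>0.$$

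It satisfies (M1) and (M2), is strictly feasible, and has the unique solution $(x,z,y)=(0,0,c)$.

THEOREM 3. *Let $\alpha,\rho\in(0,1)$, $\zeta>1/2$, and $\sigma_k\equiv\sigma\in[0,1)$. Put $\nu\equiv1-\sigma$ and $a\equiv\alpha/(1-\alpha)$, and suppose that*

$$a<c^2<\frac{\nu+2\zeta a}{2\zeta-\nu}. \tag{11}$$

*Then there is a nonempty open set of starting points from which the plain method applied to (2) gives $|z^k|\to\infty$, while $x^ky^k$ and $|y^k-c|$ stay bounded away from zero.*

The interval in (11) is never empty. For instance, $c=1/2$ is allowed whenever $\zeta=1$, $\sigma\le1/2$, and $\alpha<1/5$.

*Proof.* Write $M\equiv xy$, $r\equiv y-c$, and $q\equiv(c-y)/y$. The solution of (4) is $dy=qy$, $dx=-(q+\nu)x$, $dz=-z(1+z^2)$. A step of length $t$ therefore gives

$$M(t)=M\bigl(1-\nu t-q(q+\nu)t^2\bigr),\quad r(t)=(1-t)r,\quad z(t)=z\bigl(1-t(1+z^2)\bigr). \tag{12}$$

When $q>0$, the trial point lies in $\Omega_{\mathcal I}$ exactly when $t(q+\nu)<1$. We call such $t>0$ admissible. Define

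$$D\equiv M^2+r^2+1,\qquad P(M,r)\equiv\zeta\log D-\log M,\qquad \dot P\equiv-\nu M\,\partial_MP-r\,\partial_rP.$$

For $|z|\ge1$ we have

$$\psi=P+O(z^{-2}),\qquad\psi'(\omega;d)=\dot P-2\zeta/D+O(z^{-2}). \tag{13}$$

The line search will be governed by the quantity

$$\Gamma(M,r)\equiv-(1-\alpha)D\dot P-2\alpha\zeta=(1-\alpha)\bigl[\nu(2\zeta-1)M^2+(2\zeta-\nu)r^2-\nu\bigr]-2\alpha\zeta.$$

By the upper bound in (11), there is $M_*>0$ with $\Gamma(M_*,-c)=0$. This equation reads

$$\nu(2\zeta-1)M_*^2=\nu(1+c^2)-2\zeta(c^2-a).$$

The lower bound in (11) thus gives $2\zeta M_*^2<M_*^2+c^2+1$. Now $\partial_MP=(2\zeta M^2/D-1)/M$, and $M^2/D$ increases with $M$. Hence there are $c_0>0$ and $\delta\in(0,M_*/2)$ such that

$$\partial_MP\le-c_0\qquad\text{for }0<M\le M_*+\delta,\quad|r+c|\le\delta. \tag{14}$$

For small $\varepsilon>0$, consider the points satisfying

$$\varepsilon\le y\le3\varepsilon,\qquad|M-M_*|\le\delta,\qquad0<\Gamma\le1,\qquad|z|\,\Gamma\ge\varepsilon^{-2}. \tag{15}$$

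All constants below, including those in $O(\cdot)$, are independent of $\varepsilon$ and of the point. On the set (15), $q$ is of exact order $1/\varepsilon$, and $1\le D\le\bar D$ for a constant $\bar D$.

We first locate the accepted step at such a point. Let

$$E(t)\equiv\frac{P(M(t),r(t))-P(M,r)}{t}-\alpha\Bigl(\dot P-\frac{2\zeta}{D}\Bigr).$$

For admissible $t$ we have $t=O(\varepsilon)$, $|r(t)+c|\le6\varepsilon$, and

$$P((1-\nu t)M,r(t))=P(M,r)+t\dot P+O(t^2).$$

By (12), $M(t)$ is smaller than $(1-\nu t)M$ by an amount of exact order $t^2/\varepsilon^2$. By (14), this raises $P$ by at least a constant multiple of $t^2/\varepsilon^2$. If $t(q+\nu)\le1/2$, then $M(t)\ge M/2$, and the increase is also at most such a multiple. Hence, for small $\varepsilon$ and constants $0<c_1\le c_2$,

$$E(t)\ge-\frac\Gamma D+\frac{c_1t}{\varepsilon^2}\ \text{ for admissible }t,\qquad E(t)\le-\frac\Gamma D+\frac{c_2t}{\varepsilon^2}\ \text{ if }t(q+\nu)\le\tfrac12.$$

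Put $t_-\equiv\rho\varepsilon^2\Gamma/(2c_2\bar D)$ and $t_+\equiv2\varepsilon^2\Gamma/c_1$. Then $E\le-\Gamma/(2\bar D)$ on $[t_-,t_-/\rho]$, and $E(t)\ge\Gamma$ for admissible $t\ge t_+$.

For admissible $t\ge t_-$, the last condition in (15) gives $1/(tz^2)=O(\varepsilon^2\Gamma)$. In particular $|z(t)|\ge2|z|$. By (13),

$$\frac{\psi(\omega+td)-\psi(\omega)}t-\alpha\psi'(\omega;d)=E(t)+O(\varepsilon^2\Gamma).$$

For small $\varepsilon$, Step 2 therefore accepts every $t\in[t_-,t_-/\rho]$ and rejects every $t\ge t_+$. The former interval contains a power of $\rho$, so the accepted step satisfies $t_-\le t\le t_+$.

We next show that (15) persists. Mark the values at the next iterate by a superscript $+$. Since $t=O(\varepsilon^2)$, (12) shows that $M-M^+$ is positive and $O(t)$. Moreover, $y^+-y=|r|-|r^+|$ is of exact order $t$. Hence $\Gamma-\Gamma^+$ is positive and of exact order $t$, and $t=O(\varepsilon^2\Gamma)$. For small $\varepsilon$ and a constant $c_3$, we obtain

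$$\Gamma/2\le\Gamma^+<\Gamma,\qquad|z^+|\ge2|z|,\qquad (y^+-y)+(M-M^+)\le c_3(\Gamma-\Gamma^+). \tag{16}$$

Now start from any point with

$$\varepsilon<y<2\varepsilon,\qquad|M-M_*|<\delta/2,\qquad0<\Gamma<\varepsilon^2,\qquad|z|\,\Gamma>\varepsilon^{-2}.$$

These points form an open set. It is nonempty for small $\varepsilon$, because $\Gamma$ is strictly increasing in $M$ and vanishes at $(M_*,-c)$. By (16), $|z|\Gamma$ never decreases, and the total changes in $y$ and $M$ are at most $c_3\varepsilon^2$. By induction, all iterates satisfy (15), and $|z^k|\ge2^k|z^0|$. □

The variable $z$ changes sign at each step and contributes none of the decrease predicted for it. The other variables must supply the whole decrease required by the line search, and they stall as they approach the curve $\Gamma=0$, where they can no longer do so.

**4.2. The standard complementarity problem.** The caution in [14, section 3.2] concerns the case $m=0$, to which Theorem 3 does not apply. For this case we first prescribe an orbit and then alter the Hessians so that the prescribed directions become Newton directions. This strategy is used by Jarre and Toint [10]; see also [4].

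LEMMA 4. *Let $\theta_0$ be a convex $C^\infty$ function on an open convex set $\mathcal O\subset\Re^2$. Let $Z\subset\mathcal O$ have finitely many points in each bounded set, and let $\{x^k\}$ be distinct points of $Z$ with $\nabla^2\theta_0(x^k)\succ0$. Let $d^k$ and $b^k$ be vectors with $(d^k)^Tb^k>0$. Then there is a convex $C^\infty$ function $\theta$ on $\mathcal O$ such that*

$$\nabla\theta=\nabla\theta_0\ \text{ on }Z,\qquad\nabla^2\theta(x^k)d^k=b^k\ \text{ for all }k,$$

*and $\nabla^2\theta\succ0$ wherever $\nabla^2\theta_0\succ0$.*

*Proof.* Fix $k$ and drop it from $d^k$ and $b^k$. Let $B\equiv\nabla^2\theta_0(x^k)$ and

$$A\equiv \frac{bb^T}{b^Td}+I-\frac{dd^T}{\|d\|^2}.$$

Then $A\succ0$ and $Ad=b$. Take a smooth function $\chi:\Re\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $R\ge1$, the function $\chi_R(u)\equiv\chi(-R^{-1}\log\|u\|)$, with $\chi_R(0)\equiv1$, equals $1$ near the origin and vanishes for $\|u\|\ge e^{-R}$. Its derivatives of order $j=1,2$ are $O(R^{-1}\|u\|^{-j})$.

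Add $\frac12\chi_R(u)\,u^T(A-B)u$ to $\theta_0$, where $u=x-x^k$. At $x^k$ the gradient is unchanged and the Hessian becomes $A$. On the ball $\|u\|\le e^{-R}$, the new Hessian is $(1-\chi_R)B+\chi_RA+o(1)$, uniformly as $R\to\infty$. It is therefore positive definite for large $R$. Make this change for every $k$, choosing the balls disjoint, contained in $\mathcal O$, and free of other points of $Z$. □

THEOREM 4. *Let $n=2$ and $m=0$, and fix any parameters $\alpha$, $\rho$, $\zeta$, and $\{\sigma_k\}$ for the plain method. There is a map $f$, the gradient of a convex $C^\infty$ function on a neighborhood of $\mathcal S^2_+$, for which problem (1) is strictly feasible and solvable, but such that from some starting point*

$$\|X^k\|\to\infty,\qquad\inf_kX^k\bullet Y^k>0,\qquad\inf_k\|Y^k-f(X^k)\|>0.$$

*Proof.* We take $f(X)\equiv\operatorname{Diag}\nabla\theta(X_{11},X_{22})$, with $\theta$ constructed below. At a diagonal pair $(X,Y)$, a diagonal solution of (4) is the unique solution. We may therefore work with vectors $x,y\in\Re^2$, where $M_i=x_iy_i$ and $N=y-\nabla\theta(x)$.

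On the half-plane where $s\equiv1+x_1+x_2>0$, define

$$\theta_0(x)\equiv s+\frac{(x_1-x_2)^2}{\sqrt s},\qquad\xi\equiv\frac{x_1-x_2}{\sqrt s}.$$

In the variables $(s,x_1-x_2)$, the Hessian of $\theta_0$ has nonnegative diagonal entries and determinant $(x_1-x_2)^2/(2s^3)$. So $\theta_0$ is convex, and its Hessian is positive definite where $x_1\ne x_2$. Moreover,

$$\nabla\theta_0=\Bigl(1-\frac{\xi^2}{2\sqrt s}\Bigr)\binom11+2\xi\binom{1}{-1},\qquad\|\nabla\theta_0\|^2=2+\Bigl(8-\frac2{\sqrt s}\Bigr)\xi^2+\frac{\xi^4}{2s}. \tag{17}$$

Until the last paragraph of the proof, $N$ and $\psi$ are computed with $\theta_0$.

*The orbit.* We number the iterations, and the $\sigma_k$, from a large integer $k_0$. Let $x^k$ be the point with $s=k^2$ and $\xi=(-1)^k$. Then $x^{k+1}$ is obtained by adding $2k+1$ to the smaller coordinate of $x^k$, and (17) gives

$$\nabla\theta_0(x^k)^T(x^{k+1}-x^k)\le-2k. \tag{18}$$

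Let $t_k$ be the power of $\rho$ in $(\rho k^{-3/2},k^{-3/2}]$, and put $dx^k\equiv(x^{k+1}-x^k)/t_k$. Fix $b>0$ with $11\zeta/b^2<(1-\alpha)\gamma$, and choose $y^{k_0}$ so that $M^{k_0}=(2b,2b)$. Define $dy^k$ and $y^{k+1}$ recursively by

$$y_i^k\,dx_i^k+x_i^k\,dy_i^k=dM_i^k\equiv\sigma_k\mu_k-M_i^k,\qquad y^{k+1}\equiv y^k+t_k\,dy^k.$$

As long as $M^k\in[b,3b]^2$, we have $y^k=O(k^{-2})$, $dx^k=O(k^{5/2})$, and $dy^k=O(k^{-3/2})$, with constants independent of $k_0$. A step of length $t\le1$ thus gives

$$M(t)=M^k+t\,dM^k+O(t^2k),\qquad y(t)=O(k^{-3/2}). \tag{19}$$

In particular, $M^{k+1}-M^k=O(k^{-3/2})$. For large $k_0$, induction shows that $M^k\in[b,3b]^2$, and hence $y^k>0$, for all $k$. By (17),

$$\|N^k\|^2=10-2/k+O(k^{-2}). \tag{20}$$

*The step $t_k$ is accepted.* Let $\psi_k'$ denote the inner product in (5), so that

$$\psi'_k=\nabla_Mp(H^k)^TdM^k-2\zeta\|N^k\|^2/\|H^k\|^2\le-\gamma.$$

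By (19) and (20), $\psi(\omega^{k+1})-\psi(\omega^k)=t_k\nabla_Mp(H^k)^TdM^k+O(k^{-2})$. Since $\|N^k\|^2\le11$ and $\|H^k\|^2\ge2b^2$,

$$\frac{\psi(\omega^{k+1})-\psi(\omega^k)}{t_k}-\alpha\psi_k'\le-(1-\alpha)\gamma+\frac{11\zeta}{b^2}+O(k^{-1/2}).$$

This is negative when $k_0$ is large.

*Longer steps are rejected.* Let $t=\lambda t_k\le1$ with $\lambda\ge1/\rho$, and suppose that the trial point lies in $\Omega_{\mathcal I}$. There we have

$$s=k^2+\lambda(2k+1),\qquad\xi^2=\frac{(\lambda(2k+1)-k)^2}{s}\ge\frac{(2\lambda-1)^2}{1+3\lambda/k}.$$

If $\lambda\le\sqrt k$, then (17) and (19) give $M(t)=M^k+O(1/k)$ and

$$\|N(t)\|^2\ge2+8(2/\rho-1)^2-o(1).$$

This exceeds $\|N^k\|^2$ by a fixed positive amount, so $\psi$ increases when $k_0$ is large. If $\lambda>\sqrt k$, then $\xi^2\ge\sqrt k/4$. By (17), (19), and (6), the trial value of $\psi$ tends to infinity with $k$, uniformly in $\lambda$, whereas $\psi(\omega^k)$ is bounded. The step is again rejected.

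*The directions are Newton directions.* The first block of (4) holds by construction. The second is

$$\nabla^2\theta(x^k)\,dx^k=dy^k+N^k.$$

By (18), $(dx^k)^T(dy^k+N^k)\ge2k^{5/2}-O(k)>0$. Let $Z$ consist of $(0,0)$, $(1,1)$, the points $x^k$, and the trial points $x^k+\rho^jdx^k$ with $t_k\le\rho^j\le1$. Each $k$ contributes finitely many points, all with $s\ge k^2$, so Lemma 4 applies.

The resulting $\theta$ satisfies the second block of (4) and leaves all the line search comparisons above unchanged. The plain method therefore generates the prescribed orbit. Finally, $f(I)=I$ gives strict feasibility, and $f(0)=I$ shows that $X=0$ is a solution. □

On the same problem, the method with the second barrier has bounded iterates and drives $H$ to zero, by [14, Theorem 5]. That barrier therefore cannot simply be dropped for general smooth maps.

**4.3. Other potential functions.** For free variables, one might hope that a different potential function would succeed. We show that none does, already for an equation $H(x)=0$ in $\Re^2$ with the centering vector of [14] set to zero.

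In this case the general method of [14, section 2] uses a closed convex set $S\ni0$ and a continuously differentiable function $p$ on $\operatorname{int}S$. Its conditions (A4) and (A5) imply that

$$u^T\nabla p(u)>0\ \text{ for }u\ne0,\qquad\text{and the sublevel sets of $p$ are bounded}. \tag{21}$$

At a point $x$ with $u=H(x)$, the method solves $H'(x)d=-u$. It takes the largest $t\in\{1,\rho,\rho^2,\dots\}$ for which $H(x+td)\in\operatorname{int}S$ and

$$p(H(x+td))\le p(u)-\alpha t\,u^T\nabla p(u).$$

The choice $S=\Re^2$, $p(u)=\|u\|^2$ gives the classical damped Newton method.

THEOREM 5. *Let $S\subset\Re^2$ and $p$ be as above, let $\alpha,\rho\in(0,1)$, and let $0\ne u^0\in\operatorname{int}S$. There exist a $C^\infty$ function $\theta$ on $\Re^2$, with a minimizer and an everywhere positive definite Hessian, and a point $x^0$ with $\nabla\theta(x^0)=u^0$, such that the method applied to $H=\nabla\theta$ gives $\|x^k\|\to\infty$ and $\inf_k\|H(x^k)\|>0$.*

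*Proof.* Let $v_1\equiv u^0$. By (21), the level set of $p$ through $v_1$ is locally a curve transversal to the ray through $v_1$. It therefore contains a point $v_2$ linearly independent of $v_1$.

For $\eta\in(0,1/4)$, define $g_1$ and $g_2$ by $v_i=g_i-\eta(g_1+g_2)$. Fix $\eta$ so small that $g_1$ and $g_2$ are independent and $g_i^T\nabla p(v_i)>0$. Then fix $r\in(0,1/2)$ such that the segments $v_i+[-r,r]g_i$ lie in $\operatorname{int}S$ and

$$p(v_i-rg_i)<p(u^0)<p(v_i+rg_i),\qquad i=1,2. \tag{22}$$

In the coordinates $\xi_i\equiv g_i^Tx$, and for small $\varepsilon\in(0,\eta)$, let

$$\theta_0(x)\equiv e^{\xi_1}+e^{\xi_2}-\eta\xi_1-(\eta+\varepsilon)\xi_2.$$

This function has a positive definite Hessian and a minimizer, and

$$\nabla\theta_0=(e^{\xi_1}-\eta)g_1+(e^{\xi_2}-\eta-\varepsilon)g_2.$$

Let $(i,j)=(1,2)$ for even $k$ and $(i,j)=(2,1)$ for odd $k$. Define $x^k$ by

$$e^{\xi_i}=a_k\in[1-r,1+r],\qquad e^{\xi_j}=\varepsilon_k\equiv\varepsilon/(k+1),$$

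with $a_0=1$. Then $\nabla\theta_0(x^0)=u^0$, and $u^k\equiv\nabla\theta_0(x^k)=v_i+(a_k-1)g_i+O(\varepsilon)$ uniformly in $k$. For small $\varepsilon$, these points lie in $\operatorname{int}S$. By (22), as $a_k$ varies, $p(u^k)$ covers a neighborhood of $p(u^0)$ that does not depend on $k$. We may thus choose the $a_k$ so that $p(u^k)$ is strictly decreasing.

The coefficient of $g_i$ in $u^k$ is at least $1-r-2\eta>0$, so $\inf_k\|u^k\|>0$. The coefficient of $g_j$ is negative. In passing from $x^k$ to $x^{k+1}$, the coordinate $\xi_i$ decreases and $\xi_j$ increases. Hence $(u^k)^T(x^{k+1}-x^k)<0$.

Choose $t_k\in\{1,\rho,\rho^2,\dots\}$ so small that

$$\alpha t_k\,(u^k)^T\nabla p(u^k)\le p(u^k)-p(u^{k+1}),$$

and put $d^k\equiv(x^{k+1}-x^k)/t_k$. The step $t_k$ passes the line search. At a longer trial step $\lambda t_k$, with $\lambda\ge1/\rho$, we have

$$e^{\xi_j}=a_{k+1}(a_{k+1}/\varepsilon_k)^{\lambda-1}\ge\tfrac12(2\varepsilon_k)^{1-1/\rho}.$$

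For small $\varepsilon$, this places $\nabla\theta_0$ outside the bounded set $\{u\in\operatorname{int}S:p(u)\le p(u^0)\}$, so the step is rejected. The same bound shows that the rejected trial points tend to infinity with $k$.

It remains to apply Lemma 4 with $b^k=-u^k$, taking for $Z$ the iterates, the rejected trial points, and the minimizer of $\theta_0$. □

The set $S$ and the function $p$ may be chosen with knowledge of $u^0$. Dependence on the initial residual therefore does not help without further information about the map.

## 5. A safeguard that does not use the range.

In the examples above, the accepted steps are short, but their linearization errors are large in comparison. This suggests limiting the error directly, an idea familiar from damped Newton methods such as [2]. We add to Step 2 the requirement

$$\|F(\omega^k+td^k)-(1-t)N^k\|\le\frac{t}{1+\|w^k\|}. \tag{23}$$

It costs no additional function evaluations, and it holds automatically when $f$ is affine.

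THEOREM 6. *Assume* (M1) *and* (M2), *and suppose that problem (1) is strictly feasible. From every starting point in $\Omega_{\mathcal I}$, the plain method with the additional test (23) is well defined, $H^k\to0$, and $\{\omega^k\}$ is bounded. Its accumulation points solve (1).*

*Proof.* The left side of (23) is $o(t)$, uniformly for $\omega^k$ in a compact subset of $\Omega_{\mathcal I}$. Hence the line search terminates, and the proof of Lemma 1 remains valid.

Suppose that $H^k\not\to0$. By Lemma 1, the step sizes are summable and an escape direction $v$ exists. By (23), $N^{k+1}-N^k=O(t_k)$, so $N^k$ converges. Lemma 2 gives

$$\lim_{k\to\infty}\langle v,N^k\rangle=\beta(v)<0.$$

In particular, $\lim_kN^k\ne0$, and Lemma 1(c) shows that $\|w^k\|\to\infty$. By (23),

$$\langle v,N^{k+1}\rangle-\langle v,N^k\rangle\ge t_k\Bigl(-\langle v,N^k\rangle-\frac1{1+\|w^k\|}\Bigr)>0$$

for all large $k$. Thus $\langle v,N^k\rangle$ approaches $\beta(v)$ strictly from below, which contradicts the definition of $\beta(v)$. Hence $H^k\to0$. The remaining assertions follow as in the proof of Theorem 1(c). □
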